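\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dt}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\qmod}{\mathrm{Qmod}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sparse copositive optimization with nonconvex summands]
{Sparse Copositive Polynomial Optimization without Convexity of the Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns sparse Moment-SOS relaxations for minimizing a sum of polynomials, each in few variables, over a polyhedron in the nonnegative orthant. Zhong, Zhou, Nie and Tang proved tightness when every summand is cop-SOS convex. We show that it suffices for the sum to be cop-SOS convex, provided that the blocks have the running intersection property and that any two variables at distance at most four in the sparsity graph share a block. Tightness then holds at the lowest order and needs no strictly feasible point. The distance condition is also necessary: if it fails for one pair of variables, some SOS-convex objective of degree $14$ has the same positive gap at every order. For cubic objectives, distance one suffices.
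\end{abstract}

\keywords{copositive polynomial, sparsity, cop-SOS convex, Moment-SOS relaxation, running intersection property}
\subjclass[2020]{90C23, 90C22, 90C25}

\maketitle

\section{Introduction}

Let $\Dt_1,\ldots,\Dt_m$ be sets, called {\it blocks}, whose union is $[n]\coloneqq\{1,\ldots,n\}$. For $x=(x_1,\ldots,x_n)$, write $x_{\Dt_i}\coloneqq(x_j)_{j\in\Dt_i}$. The {\it sparse copositive polynomial optimization} problem of Zhong, Zhou, Nie and Tang \cite{ZZNT} is
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & f(x)\coloneqq f_1(x_{\Dt_1})+\cdots+f_m(x_{\Dt_m})\\
\st & Ax=b,\ Cx\ge c,\ x\ge 0.
\end{array}\right.
\end{equation}
The $f_i$ are polynomials, and no sparsity is required of the matrices $A$ and $C$. We write $K$ for the feasible set and $f_{min}$ for the infimum. Throughout, $d\coloneqq\deg(f)\ge2$ and $k_0\coloneqq\lceil d/2\rceil$.

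The Moment-SOS relaxations \cite{Las01} approximate such problems by semidefinite programs built from moments and sums of squares (SOS). A relaxation is {\it tight} if its value is $f_{min}$. The dense relaxation of order $k_0$ has a matrix with $\binom{n+k_0}{k_0}$ rows. Sparse relaxations \cite{Las06,Waki06} use small matrices attached to the blocks, but they can be weaker than the dense ones even for chordal patterns \cite{NieDemmel09}. The version in \cite{ZZNT} imposes the dense linear constraints on the first moments only. For general objectives on a box, one can instead split dense constraints with new variables and obtain an asymptotically convergent hierarchy \cite{BG26}.

Tightness can be derived from algebraic certificates of convexity. Following \cite{ZZNT}, a polynomial $f$ is {\it cop-SOS convex} if
\begin{equation}\label{eq:cop}
\nabla^2f(x)=P_0(x)P_0(x)^T+\sum_{j=1}^n x_jP_j(x)P_j(x)^T
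\end{equation}
for some matrix polynomials $P_j$. It is {\it SOS-convex} \cite{HeltonNie10} if one can take $P_1=\cdots=P_n=0$. Dense relaxations are tight for SOS-convex problems \cite{Las09}. \DJ ura\v{s}inovi\'c and Lasserre \cite{DL26} extended this to Hessian certificates on compact sets with SOS-concave constraints, and asked whether the phenomenon persists for sparse hierarchies. On the sparse side, tightness at the lowest order is known when {\it every summand} $f_i$ is SOS-convex; see \cite{WLT18} and \cite[Theorem~4.3]{NQTZ}. The main theorem of \cite{ZZNT}, Theorem~4.4 there, treats \eqref{eq:pop} when every $f_i$ is cop-SOS convex. If both relaxations have optimizers, it shows that the moment relaxation is tight. If \eqref{eq:pop} is also strictly feasible, so is the SOS relaxation.

Thus the dense results make an assumption on $f$, while the sparse ones make an assumption on each $f_i$. The second kind is much stronger. For chordal patterns, Griewank and Toint \cite{GT84} showed how to convexify the summands locally by exchanging quadratic terms. On the whole orthant this is impossible already for cubics, even with blocks of $n-1$ variables (Example~\ref{ex:cubic}). Nor can one simply invoke a chordal decomposition of \eqref{eq:cop}. Zheng and Fantuzzi \cite{ZF23} showed that an SOS matrix with chordal sparsity need not split into SOS matrices on the cliques. Their positive results use denominators, or positive definiteness on a compact set, and do not keep the lowest degree.

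\medskip\noindent
{\bf Contributions.}
We remove all assumptions on the summands, and we determine exactly which blocks with the running intersection property (RIP) allow this. Let $G$ be a graph on $[n]$ that joins any two variables occurring in a common monomial of $f$. We say the blocks have {\it reach} $R$ if any two vertices at distance at most $R$ in $G$ lie in a common block.

\begin{itemize}
\item Suppose the blocks satisfy the RIP and have reach $4$. If the sum $f$ is cop-SOS convex, both relaxations of \cite{ZZNT} are tight at order $k_0$, for all linear constraints with $f_{min}$ finite. Reach $3$ suffices for $d=5$, reach $2$ for $d=4$, and reach $1$ for $d\le3$. This is Theorem~\ref{thm:main}. It rests on Theorem~\ref{thm:cert}, which holds for arbitrary blocks and contains \cite[Theorem~4.4]{ZZNT}.

\item The number $4$ is optimal for every graph. Blocks with the RIP give tight relaxations for all cop-SOS convex objectives on $G$ if and only if they have reach $4$. This is Theorem~\ref{thm:iff}. For bandwidth $w$, the optimal block size is exactly $4w+1$.

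\item For any graph of bounded degree and fixed $d$, there is a tight relaxation with one matrix of $O(n)$ rows and $n$ matrices of bounded size. No bound on the treewidth is needed. This is Corollary~\ref{cor:linear}.
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls two classical lemmas. Section~\ref{sec:rel} states the relaxations and gives a criterion for tightness. Section~\ref{sec:sum} verifies the criterion for cop-SOS convex sums, and Section~\ref{sec:opt} proves the converse. Examples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\noindent{\it Notation.}
The nonnegative orthant is $\re^n_+$, the unit vectors are $e_1,\ldots,e_n$, and $\partial_j\coloneqq\partial/\partial x_j$. We use the convention $x_0\coloneqq1$; this constant is not counted as a variable. The set $\N^{\Dt_i}_k$ consists of the exponents $\alpha\in\N^n$ supported in $\Dt_i$ with $|\alpha|\le k$. With new variables $\omega=(\omega_1,\ldots,\omega_n)$, the {\it Hessian form} of $f$ is
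\[
H_f(x,\omega)\coloneqq\omega^T\nabla^2f(x)\,\omega .
\]
The polynomial $f$ is SOS-convex exactly when $H_f$ is SOS in $(x,\omega)$.

\subsection{Sparse polynomials and moments}
The cone $\qmod[x]_{spa}$ consists of the finite sums of terms
\[
x_j\,q(x_{\Dt_i})^2,\qquad i\in[m],\quad j\in\Dt_i\cup\{0\},\quad q\in\re[x_{\Dt_i}].
\]
Allowing only terms of degree at most $2k$ gives the cone $\qmod[x]_{spa,2k}$.

Let $y=(y_\alpha)$ be a real vector indexed by $\mathbb U_k\coloneqq\bigcup_i\N^{\Dt_i}_{2k}$. We put $\langle\sum p_\alpha x^\alpha,y\rangle\coloneqq\sum p_\alpha y_\alpha$ and $\pi(y)\coloneqq(y_{e_1},\ldots,y_{e_n})$. The moment and localizing matrices are
\[
M^{(k)}_{\Dt_i}[y]\coloneqq(y_{\alpha+\beta})_{\alpha,\beta\in\N^{\Dt_i}_k},\qquad
L^{\Dt_i,k}_{x_j}[y]\coloneqq(y_{\alpha+\beta+e_j})_{\alpha,\beta\in\N^{\Dt_i}_{k-1}}\quad(j\in\Dt_i).
\]
They are all positive semidefinite if and only if $\langle p,y\rangle\ge0$ for all $p\in\qmod[x]_{spa,2k}$.

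The next lemma is the familiar absence of cancellation behind Newton polytope reductions \cite{Reznick78} and stable quadratic modules \cite{PS01}.

\begin{lem}\label{lm:nocancel}
Let $p=p_1+\cdots+p_s$, where each polynomial $p_i$ is nonnegative on $\re^n_+$. Then each nonzero $p_i$ has degree at most $\deg(p)$ and contains only variables that occur in $p$.
\end{lem}
\begin{proof}
We have $0\le p_i\le p$ on $\re^n_+$. For the degree bound, compare growth along a ray of $\re^n_+$ on which the leading form of $p_i$ is nonzero. If $x_a$ does not occur in $p$, then for $x\ge0$ the polynomial $\theta\mapsto p_i(x+\theta e_a)$ is bounded on $\re_+$, hence constant. So $\partial_ap_i=0$.
\end{proof}

In particular,
\begin{equation}\label{eq:stable}
p\in\qmod[x]_{spa},\quad \deg(p)\le2k\quad\Longrightarrow\quad p\in\qmod[x]_{spa,2k}.
\end{equation}

\subsection{Graphs and the running intersection property}
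Let $G$ be a graph on $[n]$. We write $N[l]$ for the set consisting of a vertex $l$ and its neighbors. A polynomial is {\it $G$-sparse} if the variables of each of its monomials form a clique of $G$.

Finite sets $I_1,\ldots,I_m$ satisfy the {\it RIP} if for each $i\ge2$ there is $\kappa(i)<i$ with
\[
I_i\cap(I_1\cup\cdots\cup I_{i-1})\subseteq I_{\kappa(i)} .
\]
The following facts are classical. Part (ii) is the chordal decomposition theorem of \cite{Agler88,GT84}. We include the short proofs.

\begin{lem}\label{lm:rip}
Let $I_1,\ldots,I_m$ satisfy the RIP, and let $I$ be their union.
\begin{enumerate}
\item[(i)] If any two elements of $S\subseteq I$ lie in a common $I_i$, then some $I_i$ contains $S$.
\item[(ii)] Let $Q\succeq0$ be indexed by $I$, with $Q_{ab}=0$ unless $a,b$ lie in a common $I_i$. Then $Q$ is a sum of positive semidefinite matrices supported on the sets $I_i\times I_i$.
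\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $m$, the case $m=1$ being clear. Let $J$ be the set of elements that belong to $I_m$ only. Then $I_m\setminus J\subseteq I_{\kappa(m)}$.

(i) If $S$ meets $J$, then $S\subseteq I_m$. Otherwise the hypothesis holds for $I_1,\ldots,I_{m-1}$.

(ii) Write $Q_{ab}=v_a^Tv_b$, and let $\Pi$ be the orthogonal projection onto the span of $\{v_a:a\in J\}$. Then $\Pi v_a=0$ for $a\notin I_m$. So the Gram matrix $Q'$ of the vectors $\Pi v_a$ is supported on $I_m\times I_m$. The difference $Q-Q'$ is the Gram matrix of the vectors $v_a-\Pi v_a$. Its rows indexed by $J$ vanish, and it agrees with $Q$ outside $I_m\times I_m$. Hence it satisfies the hypothesis for $I_1,\ldots,I_{m-1}$.
\end{proof}

By (i), if the blocks satisfy the RIP and have reach $1$, every $G$-sparse polynomial can be written as the objective in \eqref{eq:pop}.

\section{The sparse Moment-SOS relaxations}\label{sec:rel}

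Put $g(x;\lambda,\mu)\coloneqq\lambda^T(Ax-b)+\mu^T(Cx-c)$. For an order $k\ge k_0$, the moment and SOS relaxations introduced in \cite{ZZNT} are
\begin{equation}\label{eq:mom}
\left\{\begin{array}{cl}
\min & \langle f,y\rangle\\
\st & A\pi(y)=b,\ C\pi(y)\ge c,\ y_0=1,\ y\in\re^{\mathbb U_k},\\
& M^{(k)}_{\Dt_i}[y]\succeq0,\ L^{\Dt_i,k}_{x_j}[y]\succeq0\quad(i\in[m],\ j\in\Dt_i),
\end{array}\right.
\end{equation}
\begin{equation}\label{eq:sos}
\left\{\begin{array}{cl}
\max & \gamma\\
\st & f-g(x;\lambda,\mu)-\gamma\in\qmod[x]_{spa,2k},\quad \mu\ge0.
\end{array}\right.
\end{equation}
These are dual semidefinite programs. Their respective values $f_k^{smo}$ and $f_k^{spa}$ satisfy
\begin{equation}\label{eq:weak}
f_k^{spa}\le f_k^{smo}\le f_{min}.
\end{equation}
Neither program depends on how $f$ is split into summands. We first observe that raising the order does not improve \eqref{eq:sos}.

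\begin{prop}\label{pr:order}
For all $k\ge k_0$, we have $f_k^{spa}=f_{k_0}^{spa}$. If $x\ge0$ is the only constraint, then $f_k^{smo}=f_k^{spa}$, and \eqref{eq:sos} attains this value when it is finite.
\end{prop}
\begin{proof}
The first claim follows from \eqref{eq:stable}. For the second, the moments of the uniform distribution on $[0,1]^n$ make all matrices in \eqref{eq:mom} positive definite. A strictly feasible semidefinite program has the same value as its dual, and the dual attains it if it is finite \cite[Theorem~2.4.1]{BTN01}.
\end{proof}

Our criterion for tightness splits the Hessian form of $f$ over the blocks. The pieces are not required to be Hessian forms themselves.

\begin{defi}\label{def:cert}
A {\it sparse Hessian certificate} for $f$ is an expression of $H_f$ as a finite sum of terms
\[
x_j\,q(x_{\Dt_i},\omega_{\Dt_i})^2,\qquad i\in[m],\quad j\in\Dt_i\cup\{0\},
\]
where each polynomial $q$ is a linear form in $\omega_{\Dt_i}$.
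\end{defi}

If every $f_i$ is cop-SOS convex in $x_{\Dt_i}$, adding the identities \eqref{eq:cop} for the $f_i$ gives such a certificate. So the next theorem contains \cite[Theorem~4.4]{ZZNT}. Its first step is the Taylor remainder argument used in \cite{HeltonNie10,Las09} and \cite[Lemma~4.3]{ZZNT}.

\begin{thm}\label{thm:cert}
Suppose $f$ has a sparse Hessian certificate and $f_{min}$ is finite. Then, for every $k\ge k_0$:
\begin{enumerate}
\item[(i)] $f_k^{spa}=f_k^{smo}=f_{min}$, and \eqref{eq:pop}, \eqref{eq:mom} and \eqref{eq:sos} all have optimizers;
\item[(ii)] if $y^*$ minimizes \eqref{eq:mom}, then $\pi(y^*)$ minimizes \eqref{eq:pop}.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $u\in\re^n_+$, and put $u_0\coloneqq1$ and $z\coloneqq(1-\theta)u+\theta x$. Taylor's formula gives
\[
D_u(x)\coloneqq f(x)-f(u)-\nabla f(u)^T(x-u)=\int_0^1(1-\theta)H_f(z,x-u)\,d\theta .
\]
A term $x_jq^2$ of the certificate contributes
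\begin{equation}\label{eq:term}
u_j\int_0^1(1-\theta)^2q(z,x-u)^2\,d\theta\;+\;x_j\int_0^1\theta(1-\theta)\,q(z,x-u)^2\,d\theta .
\end{equation}
Both integrals are SOS in the variables of one block, because an integral of positive semidefinite Gram matrices is positive semidefinite. By \eqref{eq:stable},
\begin{equation}\label{eq:breg}
D_u\in\qmod[x]_{spa,2k_0}\qquad\text{for all }u\in\re^n_+ .
\end{equation}

Next we show that $f$, which is convex on $\re^n_+$, attains its infimum on every nonempty polyhedron $K\subseteq\re^n_+$ on which it is bounded below. We use induction on $\dim K$. The claim is clear if some nonempty sublevel set of $f|_K$ is bounded. Otherwise, these sublevel sets have a common recession direction $v\ne0$ \cite[Theorems~8.4 and~8.7]{Rock70}. For $x\in K$, the polynomial $\theta\mapsto f(x+\theta v)$ is then bounded on $\re_+$, hence constant on $\re$. Since $K$ contains no line, $x+\re v$ meets a proper face of $K$. So the infimum over $K$ equals the infimum over its finitely many proper faces, and the induction applies.

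Let $u$ minimize \eqref{eq:pop}. As the constraints are linear, there are multipliers $\lambda$ and $\mu,\eta\ge0$ with
\[
\nabla f(u)=A^T\lambda+C^T\mu+\eta,\qquad \mu^T(Cu-c)=\eta^Tu=0 .
\]
Therefore
\[
f-g(x;\lambda,\mu)-f_{min}=D_u+\eta^Tx\in\qmod[x]_{spa,2k_0}.
\]
With \eqref{eq:weak} and the feasible vector $y=(u^\alpha)$, this proves (i).

Finally, let $y^*$ minimize \eqref{eq:mom} and put $x^*\coloneqq\pi(y^*)$. The localizing matrices give $x^*\ge0$, so $x^*\in K$. By \eqref{eq:breg}, $0\le\langle D_{x^*},y^*\rangle=f_{min}-f(x^*)$. This proves (ii).
\end{proof}

\section{The cop-SOS convexity of the sum}\label{sec:sum}

In this section, $f$ is $G$-sparse and satisfies \eqref{eq:cop}. No sparsity is assumed of the matrices $P_j$. We show that the Gram matrices of \eqref{eq:cop} are nevertheless sparse.

Write the $l$th row of $P_j$ as $\sum_\alpha x^\alpha v_{j,l,\alpha}^T$, with constant vectors $v_{j,l,\alpha}$. For $j=0,\ldots,n$, let $I_j\coloneqq\{(l,\alpha):v_{j,l,\alpha}\ne0\}$, and define a matrix $Q_j\succeq0$ indexed by $I_j$ by
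\[
Q_j\big((l,\alpha),(l',\beta)\big)\coloneqq v_{j,l,\alpha}^Tv_{j,l',\beta}.
\]
Then
\begin{equation}\label{eq:gram}
H_f=\sum_{j=0}^nx_j\,Z_j^TQ_jZ_j,\qquad Z_j\coloneqq(\omega_lx^\alpha)_{(l,\alpha)\in I_j}.
\end{equation}

\begin{lem}\label{lm:row}
If $(l,\alpha)\in I_j$, then all variables of $x_jx^\alpha$ have their indices in $N[l]$, and $\deg(x_jx^{2\alpha})\le d-2$.
\end{lem}
\begin{proof}
The polynomial $\partial_l^2f$ has degree at most $d-2$ and contains only variables indexed by $N[l]$. By \eqref{eq:cop}, it is the sum of the terms $x_jp^2$, where $0\le j\le n$ and $p$ runs over the entries of the $l$th row of $P_j$. Now apply Lemma~\ref{lm:nocancel}.
\end{proof}

Define
\[
R(d)\coloneqq\begin{cases}1,&d\le3,\\ d-2,&d=4,5,\\ 4,&d\ge6.\end{cases}
\]

\begin{lem}\label{lm:entry}
Suppose $Q_j((l,\alpha),(l',\beta))\ne0$. Let $S\subseteq[n]$ be the set of indices of the variables in $x_jx_lx_{l'}x^{\alpha+\beta}$. Then any two elements of $S$ are at distance at most $R(d)$ in $G$.
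\end{lem}
\begin{proof}
Keep $l$ and $l'$ fixed. Call a triple $(j',\alpha',\beta')$ a {\it factorization} if
\[
(l,\alpha'),\,(l',\beta')\in I_{j'}\qquad\text{and}\qquad x_{j'}x^{\alpha'}x^{\beta'}=x_jx^\alpha x^\beta .
\]
By \eqref{eq:cop}, the coefficient of $x_jx^{\alpha+\beta}$ in $\partial_l\partial_{l'}f$ is the sum of $Q_{j'}((l,\alpha'),(l',\beta'))$ over all factorizations. If $(j,\alpha,\beta)$ is the only one, this coefficient is nonzero. Then $x_jx_lx_{l'}x^{\alpha+\beta}$ occurs in $f$, so $S$ is a clique and we are done.

Assume from now on that the factorization is not unique, and put $J\coloneqq N[l]\cap N[l']$. By Lemma~\ref{lm:row}, $S\subseteq N[l]\cup N[l']$, and in every factorization:
\begin{itemize}
\item $j'\in J\cup\{0\}$;
\item a variable with index outside $N[l']$ can occur only in $x^{\alpha'}$;
\item a variable with index outside $N[l]$ can occur only in $x^{\beta'}$.
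\end{itemize}
If $J$ were empty, these rules would determine the factorization. So $J$ contains a vertex, and all of $S$ is within distance $2$ of that vertex. This proves the lemma for $d\ge6$.

If $d\le3$, the degree bound forces $\alpha'=\beta'=0$, so the factorization would be unique. It remains to treat $d\in\{4,5\}$, where $|\alpha'|,|\beta'|\le1$. Call $\alpha$ {\it outer} if $x^\alpha$ is a variable with index outside $N[l']$. Call $\beta$ outer if $x^\beta$ is a variable with index outside $N[l]$. An outer exponent is the same in every factorization. Hence $\alpha$ and $\beta$ are not both outer. If $d=4$, neither is outer, since one outer exponent would force $j'=0$ by the degree bound and so determine the factorization.

Consequently, $S$ has at most $d-4\le1$ elements outside $\{l,l'\}\cup J$, and such an element is adjacent to $l$ or $l'$. Any two elements of $\{l,l'\}\cup J$ are at distance at most $2$. So distances within $S$ are at most $d-2$.
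\end{proof}

The following is the main result on tightness.

\begin{thm}\label{thm:main}
Let $f$ be $G$-sparse of degree $d$, and let $\Dt_1,\ldots,\Dt_m$ satisfy the RIP and have reach $R(d)$. If $f$ is cop-SOS convex, then it has a sparse Hessian certificate. Hence, for all linear constraints with $f_{min}$ finite,
\[
f_k^{spa}=f_k^{smo}=f_{min}\qquad\text{for every }k\ge k_0 .
\]
All three values are attained, and $\pi(y^*)$ minimizes \eqref{eq:pop} for every minimizer $y^*$ of \eqref{eq:mom}.
\end{thm}
\begin{proof}
Fix $j\in\{0,\ldots,n\}$, and let
\[
I_{j,i}\coloneqq\{(l,\alpha)\in I_j:\ x_jx_lx^\alpha\in\re[x_{\Dt_i}]\},\qquad i\in[m].
\]
Consider a nonzero entry of $Q_j$. By Lemma~\ref{lm:entry}, any two elements of its set $S$ lie in a common block. By Lemma~\ref{lm:rip}(i), some $\Dt_i$ contains $S$, so the entry is indexed by $I_{j,i}\times I_{j,i}$. As the diagonal entries are nonzero, the sets $I_{j,i}$ cover $I_j$.

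These sets satisfy the RIP. Indeed, if $(l,\alpha)\in I_{j,i}\cap I_{j,i'}$ with $i'<i$, the variables of $x_jx_lx^\alpha$ are indexed by $\Dt_i\cap\Dt_{i'}\subseteq\Dt_{\kappa(i)}$. So $(l,\alpha)\in I_{j,\kappa(i)}$.

By Lemma~\ref{lm:rip}(ii), $Q_j=\sum_iQ_{j,i}$ with $Q_{j,i}\succeq0$ supported on $I_{j,i}\times I_{j,i}$. Each $x_jZ_j^TQ_{j,i}Z_j$ is a sum of terms of the kind allowed in Definition~\ref{def:cert}. Thus \eqref{eq:gram} yields a sparse Hessian certificate, and Theorem~\ref{thm:cert} applies.
\end{proof}

For a cubic, $\nabla^2f=A_0+\sum_jx_jA_j$ is positive semidefinite on $\re^n_+$ exactly when all $A_j\succeq0$. So convexity on $\re^n_+$ and cop-SOS convexity coincide, as noted in \cite{ZZNT}. Taking for $G$ the graph that joins two vertices when they share a block, we get the following.

\begin{cor}\label{cor:cubic}
Let $d\le3$, and let the blocks in \eqref{eq:pop} satisfy the RIP. If $f$ is convex on $\re^n_+$, the conclusions of Theorem~\ref{thm:main} hold with these blocks.
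\end{cor}

\begin{rmk}
Blocks of reach $4$ are easy to construct. Start from blocks $\Dt_i$ with the RIP and reach $1$, and let $\Gamma_i$ be the set of vertices within distance $2$ of $\Dt_i$. The $\Gamma_i$ have reach $4$. If $G$ has maximum degree $\delta$, then $|\Gamma_i|\le(\delta^2+1)|\Dt_i|$.

They also satisfy the RIP. To see this, consider the tree on $[m]$ with edges $\{i,\kappa(i)\}$. The RIP with this $\kappa$ says that $T_a\coloneqq\{i:a\in\Dt_i\}$ is a subtree for every vertex $a$. The set $\{i:a\in\Gamma_i\}$ is the union of the $T_{a'}$ over the ball of radius $2$ about $a$. It is a subtree, because the ball is connected and adjacent vertices have intersecting subtrees.
\end{rmk}

If $G$ has large treewidth, small blocks with the RIP do not exist. Lemma~\ref{lm:row} still gives a relaxation far smaller than the dense one. Let $\mathcal B_0$ be the set of monomials of degree at most $k_0$ supported in some $N[l]$. For $j\in[n]$, let $\mathcal B_j$ be the set of monomials of degree at most $k_0-1$ supported in some $N[l]$ with $l\in N[j]$. For maximum degree $\delta$,
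\[
|\mathcal B_0|\le n\binom{\delta+1+k_0}{k_0},\qquad |\mathcal B_j|\le(\delta+1)\binom{\delta+k_0}{k_0-1}\quad(j\in[n]).
\]

\begin{cor}\label{cor:linear}
Let $f$ be $G$-sparse and cop-SOS convex, with $f_{min}$ finite. Take the single block $[n]$ and $k=k_0$. In \eqref{eq:mom}, keep only the rows and columns indexed by $\mathcal B_0$ in the moment matrix, and by $\mathcal B_j$ in the localizing matrix of $x_j$. In \eqref{eq:sos}, allow only terms $x_jq^2$ with $q\in\operatorname{span}\mathcal B_j$, $0\le j\le n$. Then (i) and (ii) of Theorem~\ref{thm:cert} hold for the reduced relaxations.
\end{cor}
\begin{proof}
The form $H_f$ is the sum of the terms $x_jq^2$, where $q$ runs over the entries of $P_j^T\omega$. By Lemma~\ref{lm:row}, the polynomial $q(z,x-u)$ in \eqref{eq:term} lies in $\operatorname{span}\mathcal B_j$ for every $\theta$. Since $1\in\mathcal B_j\subseteq\mathcal B_0$, the reduced cone contains every $x_j$ and every $D_u$ with $u\ge0$. The rest of the proof of Theorem~\ref{thm:cert} is unchanged.
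\end{proof}

\section{Necessity of the distance condition}\label{sec:opt}

In this section, we construct an SOS-convex polynomial on a path with five vertices for which every nonnegativity certificate must use the two end variables together. We begin with a perturbation lemma for the SOS cone.

Write $p\preceq p'$ if $p'-p$ is SOS. For an SOS polynomial $h\in\re[x,\omega]$, let
\[
W(h)\coloneqq\{q\in\re[x,\omega]:\ \eps q^2\preceq h\ \text{ for some }\eps>0\}.
\]
This is a linear space, because $(q+q')^2\preceq2q^2+2q'^2$. It can only grow when an SOS polynomial is added to $h$. For linear spaces $W$ and $W'$, let $W\cdot W'$ be the span of all products of an element of $W$ and an element of $W'$.

\begin{lem}\label{lm:perturb}
Let $h$ and $p$ be SOS.
\begin{enumerate}
\item[(i)] If $a,b\in W(h)$ and $q^2=ab$, then $q\in W(h)$.
\item[(ii)] If $e\in W(h)\cdot W(h+p)$, then for all small $\eps>0$ the polynomial $h'\coloneqq h+\eps(p+e)$ is SOS and $W(h+p)\subseteq W(h')$.
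\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $2q^2=2ab\preceq a^2+b^2$.

(ii) Write $e=\sum_ia_ib_i$ with $\sum a_i^2\preceq Mh$ and $\sum b_i^2\preceq M(h+p)$ for some $M>0$. Expanding $(\eps^{1/4}a_i+\eps^{3/4}b_i)^2$ gives, for $\eps\le1$,
\[
-\eps e\ \preceq\ \tfrac12M\eps^{1/2}h+\tfrac12M\eps^{3/2}(h+p)\ \preceq\ M\eps^{1/2}(h+\eps p).
\]
If also $M\eps^{1/2}<1$, it follows that $(1-M\eps^{1/2})\,\eps\,(h+p)\preceq h'$.
\end{proof}

We first build one half of the path. Put
\[
\begin{array}{lll}
t\coloneqq x_1,&\quad r\coloneqq x_2-x_1,&\quad s\coloneqq x_3-x_2,\\
\tau\coloneqq\omega_1,&\quad \rho\coloneqq\omega_2-\omega_1,&\quad \sigma\coloneqq\omega_3-\omega_2,
\end{array}
\]
and define polynomials in $(x_1,x_2,x_3)$ by
\begin{equation}\label{eq:F}
\begin{aligned}
F_0&\coloneqq t^8+t^{10}+t^{12}+t^{14}+r^2+r^4+r^6+s^2+s^4+s^6,\\
F&\coloneqq F_0+\eps_1(r^2+r^4)t^2+\eps_2r^2t^8+\eps_3(s^2+s^4)x_2^2+\eps_4s^2x_2^4 .
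\end{aligned}
\end{equation}
Each displayed term depends only on $(x_1,x_2)$ or only on $(x_2,x_3)$.

\begin{lem}\label{lm:half}
There are $\eps_1,\ldots,\eps_4>0$ such that $H_F$ is SOS and, for $W\coloneqq W(H_F)$ and $B\coloneqq x_1^2\omega_2$,
\begin{equation}\label{eq:half}
x_3^2\omega_3-B\in W,\qquad x_3B\in W,\qquad x_3B^2-x_1^5\omega_1^2\in W\cdot W .
\end{equation}
\end{lem}
\begin{proof}
We add the four terms to $F_0$ one at a time. At each step, $h$ is the Hessian form of the sum built so far. We write the Hessian form of the new term as $p+e$, verify the hypothesis of Lemma~\ref{lm:perturb}(ii), and choose the next $\eps_i$ by that lemma. Every element of $W(h+p)$ then remains in $W(h)$ at all later steps.

The form $H_{F_0}$ is a positive combination of the squares of
\[
t^3\tau,\ t^4\tau,\ t^5\tau,\ t^6\tau,\qquad \rho,\ r\rho,\ r^2\rho,\qquad \sigma,\ s\sigma,\ s^2\sigma .
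\]
So these polynomials are in $W(h)$ from the start.

{\it Step 1.} For the term $(r^2+r^4)t^2$, take
\[
p=2(t\rho)^2+2(r\tau)^2+12(rt\rho)^2+2(r^2\tau)^2,\qquad e=(8\rho+16r^2\rho)(rt\tau).
\]
Apply Lemma~\ref{lm:perturb}(i) successively to
\[
(rt^2\tau)^2=(r^2\tau)(t^4\tau),\quad (rt\tau)^2=(r\tau)(rt^2\tau),\quad (rt^3\tau)^2=(r^2\tau)(t^6\tau).
\]
This gives $rt^2\tau,\ rt\tau,\ rt^3\tau\in W(h+p)$. The first factor of $e$ is in $W(h)$, as required.

{\it Step 2.} For the term $r^2t^8$, take
\[
p=2(t^4\rho)^2+56(rt^3\tau)^2,\qquad e=32(rt^3\tau)(t^4\rho).
\]
Here $rt^3\tau\in W(h)$ by Step 1, and $t^4\rho\in W(h+p)$, as required. Moreover,
\[
(t^2\rho)^2=\rho\,(t^4\rho),\quad (t^3\rho)^2=(t^2\rho)(t^4\rho),\quad (rt^2\rho)^2=(r^2\rho)(t^4\rho)
\]
show that $t^2\rho,\ t^3\rho,\ rt^2\rho\in W(h+p)$. Since $\omega_2=\tau+\rho$, this space also contains
\[
t^3\omega_2,\quad t^4\omega_2,\quad rt\omega_2,\quad rt^2\omega_2,\quad r^2\omega_2 .
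\]

{\it Step 3.} For the term $(s^2+s^4)x_2^2$, take
\[
\begin{aligned}
p&=2(x_2\sigma)^2+2(s\omega_2)^2+12(sx_2\sigma)^2+2(s^2\omega_2)^2,\\
e&=(8\sigma+16s^2\sigma)(sx_2\omega_2).
\end{aligned}
\]
The identities
\[
\begin{gathered}
(sr\omega_2)^2=(s^2\omega_2)(r^2\omega_2),\qquad (st^2\omega_2)^2=(s^2\omega_2)(t^4\omega_2),\\
(st\omega_2)^2=(s\omega_2)(st^2\omega_2)
\end{gathered}
\]
give $sr\omega_2,\ st^2\omega_2,\ st\omega_2\in W(h+p)$. Hence $sx_2\omega_2=st\omega_2+sr\omega_2\in W(h+p)$. The first factor of $e$ is in $W(h)$.

{\it Step 4.} For the term $s^2x_2^4$, take
\[
p=2(x_2^2\sigma)^2+12(sx_2\omega_2)^2,\qquad e=16(sx_2\omega_2)(x_2^2\sigma).
\]
Here $sx_2\omega_2\in W(h)$ by Step 3, and $x_2^2\sigma\in W(h+p)$.

Thus $H_F$ is SOS, and $W$ contains all the elements found above. Since $x_3=x_2+s=t+r+s$, we have
\begin{align*}
x_3^2\omega_3-B&=(x_2^2+2sx_2+s^2)\sigma+(2rt+2st+r^2+2sr+s^2)\omega_2,\\
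x_3B&=t^3\omega_2+rt^2\omega_2+st^2\omega_2,\\
x_3B^2-x_1^5\omega_1^2&=(t^3\omega_2+t^3\tau)(t^2\rho)+(t^3\omega_2)(rt\omega_2+st\omega_2).
\end{align*}
These identities prove \eqref{eq:half}.
\end{proof}

Fix such an $F$. We join two copies at $x_3$ and add an odd perturbation:
\[
\Phi(x_1,\ldots,x_5)\coloneqq F(x_1,x_2,x_3)+F(x_5,x_4,x_3)+\eps\,(x_1^7-x_5^7).
\]
This polynomial has degree $14$ and is sparse for the path $1,2,3,4,5$. In part (ii) below, growth at infinity limits what two blocks can exchange, as in \cite[Example~2.2]{ZF23}. We combine this with the high order of vanishing of $\Phi$ along the diagonal.

\begin{prop}\label{pr:phi}
For all small $\eps>0$:
\begin{enumerate}
\item[(i)] $\Phi$ is SOS-convex, and its minimum is $\Phi(0)=0$;
\item[(ii)] there are no bivariate polynomials $q,q'$, nonnegative on $\re^2_+$, such that
\[
\Phi(\xi,\theta,\theta,\theta,\xi')=q(\xi,\theta)+q'(\theta,\xi').
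\]
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $h$ be the Hessian form of the sum of the two copies of $F$. Put $B\coloneqq x_1^2\omega_2$ and $B'\coloneqq x_5^2\omega_4$. Applying \eqref{eq:half} to both copies shows that $W(h)$ contains $x_3B$, $x_3B'$ and
\[
B-B'=(x_3^2\omega_3-B')-(x_3^2\omega_3-B).
\]
The Hessian form of $x_1^7-x_5^7$ is $42$ times
\[
\begin{aligned}
x_1^5\omega_1^2-x_5^5\omega_5^2={}&(x_3B+x_3B')(B-B')\\
&-(x_3B^2-x_1^5\omega_1^2)+(x_3B'^2-x_5^5\omega_5^2).
\end{aligned}
\]
So it lies in $W(h)\cdot W(h)$. By Lemma~\ref{lm:perturb}(ii) with $p=0$, the form $H_\Phi$ is SOS for small $\eps$. Also $\Phi(0)=0$ and $\nabla\Phi(0)=0$, so $0$ is a minimizer.

(ii) Suppose $q$ and $q'$ exist. By \eqref{eq:F},
\[
F(\theta,\theta,\theta)=\theta^8+\theta^{10}+\theta^{12}+\theta^{14},\qquad F(0,\theta,\theta)=\theta^2+\theta^4+\theta^6 .
\]
Taking $\xi=\xi'=\theta$, and then $\xi=\xi'=0$, we get for $\theta\ge0$
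\[
0\le q(\theta,\theta)\le2F(\theta,\theta,\theta),\qquad 0\le q(0,\theta)\le2F(0,\theta,\theta).
\]
So $q(\theta,\theta)$ is divisible by $\theta^8$, and $q(0,\theta)$ has degree at most $6$. Neither contains $\theta^7$. However,
\[
\begin{aligned}
q(\theta,\theta)-q(0,\theta)&=\Phi(\theta,\theta,\theta,\theta,0)-\Phi(0,\theta,\theta,\theta,0)\\
&=F(\theta,\theta,\theta)-F(0,\theta,\theta)+\eps\theta^7 ,
\end{aligned}
\]
which is a contradiction.
\end{proof}

We can now characterize the blocks for which convexity of the summands is not needed.

\begin{thm}\label{thm:iff}
Let $G$ be a graph on $[n]$, and let $\Dt_1,\ldots,\Dt_m$ satisfy the RIP and have reach $1$. The following are equivalent.
\begin{enumerate}
\item[(i)] Any two vertices at distance at most $4$ in $G$ lie in a common block.
\item[(ii)] For every $G$-sparse cop-SOS convex $f$ and all linear constraints with $f_{min}$ finite, $f_k^{spa}=f_k^{smo}=f_{min}$ for all $k\ge k_0$.
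\item[(iii)] For every $G$-sparse SOS-convex $f$ of degree $14$ that is bounded below, with $x\ge0$ as the only constraint, $f_k^{smo}\to f_{min}$ as $k\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose (i) fails for vertices $a$ and $a'$. Their distance is $2$, $3$ or $4$. List the vertices of a shortest path as $a,i_2,i_3,i_4,a'$, repeating an inner vertex consecutively if necessary. Let
\[
f(x)\coloneqq\Phi(x_a,x_{i_2},x_{i_3},x_{i_4},x_{a'}).
\]
Then $f$ is $G$-sparse of degree $14$. It is SOS-convex, since linear substitutions preserve this property. It is nonnegative, and $f_{min}=0$ on $\re^n_+$.

Assume $f\in\qmod[x]_{spa}$. No block contains both $a$ and $a'$. So $f$ is a sum of two polynomials that are nonnegative on $\re^n_+$, the first free of $x_{a'}$ and the second free of $x_a$. Set the inner variables of the path equal to $\theta$, and the variables off the path equal to $0$. The result contradicts Proposition~\ref{pr:phi}(ii).

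Hence $\gamma=0$ is infeasible for \eqref{eq:sos}. By \eqref{eq:weak} and Proposition~\ref{pr:order},
\[
f_k^{smo}=f_k^{spa}=f_7^{spa}<0=f_{min}\qquad\text{for all }k\ge7 .
\]
So (iii) fails.
\end{proof}

\begin{rmk}
The theorem remains true if (iii) is restricted to strongly convex $f$. For the polynomial $f$ in the proof, choose a feasible $y$ of order $7$ with $\langle f,y\rangle<0$. For small $\eps'>0$, the polynomial $\tilde f\coloneqq f+\eps'\|x\|^2$ still has minimum $0$ and satisfies $\langle\tilde f,y\rangle<0$. By Proposition~\ref{pr:order}, its gap is the same at all orders.
\end{rmk}

\section{Examples}\label{sec:ex}

The first example shows that Theorem~\ref{thm:main} cannot be obtained from \cite[Theorem~4.4]{ZZNT} by regrouping the summands.

\begin{Example}\label{ex:cubic}
Let $p\ge4$ be even, $n=p+1$ and $z\coloneqq x_n$. For $1\le j<p$, put
\[
\Dt_j\coloneqq\{j,j+1,n\},\qquad \ell_j\coloneqq z+x_j+x_{j+1},\qquad \tilde\ell_j\coloneqq\ell_j+(-1)^{j+1}z .
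\]
These blocks satisfy the RIP. Consider
\[
f=\sum_{j=1}^{p-1}\ell_j^3+3z^2(x_1+x_p)+(p+1)z^3 .
\]
Using $\sum_j(-1)^{j+1}\ell_j=z+x_1+x_p$, we find
\begin{equation}\label{eq:partials}
\begin{gathered}
\tfrac13\partial_1f=\ell_1^2+z^2,\qquad \tfrac13\partial_pf=\ell_{p-1}^2+z^2,\qquad \tfrac13\partial_nf=\sum_{j=1}^{p-1}\tilde\ell_j^{\,2},\\
\tfrac13\partial_jf=\ell_{j-1}^2+\ell_j^2\qquad(1<j<p).
\end{gathered}
\end{equation}
A cubic form $h$ satisfies $\nabla^2h=\sum_jx_j\nabla^2(\partial_jh)$. So it is convex on $\re^n_+$ exactly when all $\partial_jh$ are positive semidefinite quadratic forms. Thus $f$ is convex on $\re^n_+$. By Corollary~\ref{cor:cubic}, the relaxations of order $2$ are tight for all feasible linear constraints. Their moment matrices have $10$ rows.

We claim that $f$ is not a sum of polynomials that are convex on $\re^n_+$ and each omit at least one variable. Suppose it is. By Lemma~\ref{lm:nocancel}, applied to the Hessian forms for each fixed $\omega$, the summands have degree at most $3$. Passing to their cubic parts, we may assume they are cubic forms. Let $h$ be one of them.

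We have $0\le\partial_jh\le\partial_jf$ on $\re^n$. So $\partial_jh$ is a quadratic form in the linear forms whose squares make up $\partial_jf$ in \eqref{eq:partials}. In particular, $\partial_i\partial_jh=0$ for $i,j\le p$ with $|i-j|\ge2$. This excludes the product $\ell_{j-1}\ell_j$ from $\partial_jh$, since it would produce $x_{j-1}x_{j+1}$. It also excludes products $\tilde\ell_i\tilde\ell_j$ with $i<j$ from $\partial_nh$, since one with $j-i$ maximal would produce $x_ix_{j+1}$. Hence
\[
\partial_jh=a_j\ell_{j-1}^2+b_j\ell_j^2\quad(1<j<p),\qquad \partial_nh=\sum_jc_j\tilde\ell_j^{\,2}
\]
for some scalars $a_j,b_j,c_j$. The identity $\partial_n\partial_jh=\partial_j\partial_nh$ reads
\[
a_j\ell_{j-1}+b_j\ell_j=c_{j-1}\tilde\ell_{j-1}+c_j\tilde\ell_j .
\]
The coefficients of $x_{j-1}$, $x_{j+1}$ and $z$ give $a_j=c_{j-1}$, $b_j=c_j$ and $c_{j-1}=c_j$. So $\partial_nh$ is a scalar multiple of $\partial_nf$, which contains all $n$ variables. As $h$ omits a variable, $\partial_nh=0$. Summing over $h$ gives $\partial_nf=0$, a contradiction.

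Therefore the hypothesis of \cite[Theorem~4.4]{ZZNT} can hold for this $f$ only if one block is all of $[n]$.
\end{Example}

\begin{Example}
Let $G$ have bandwidth $w$, so that $i\ne j$ are adjacent when $|i-j|\le w$, and let $n\ge4w+1$. The windows of $R(d)w+1$ consecutive indices satisfy the RIP and have reach $R(d)$. So windows of size $4w+1$ give tight relaxations for all $G$-sparse cop-SOS convex objectives, whatever $n$ and $d$ are. For quartics, size $2w+1$ is enough.

Conversely, take any blocks with the RIP that give tight relaxations for all these objectives. By Theorem~\ref{thm:iff} and Lemma~\ref{lm:rip}(i), each window of size $4w+1$ lies in a block. For chains $f=\sum_if_i(x_i,x_{i+1})$, the optimal block size is therefore exactly five.
\end{Example}

\begin{Example}
Example~5.3 of \cite{ZZNT} has the objective $x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1$ and $f_{min}=0$. Convergence of the hierarchy is left open there. The quadratic part of any element of $\qmod[x]_{spa,2}$ is positive semidefinite, while this objective is indefinite. So $f_1^{spa}=-\infty$. By Proposition~\ref{pr:order}, $f_k^{spa}=-\infty$ for all $k$. The hierarchy does not converge, and the finite values reported there must be due to numerical error.
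\end{Example}

\section{Conclusions}\label{sec:con}

The sparse relaxations \eqref{eq:mom}--\eqref{eq:sos} do not need convex summands. For blocks with the RIP, cop-SOS convexity of the sum guarantees tightness at the lowest order exactly when variables at distance at most four share a block. For cubic objectives, the original blocks suffice if they satisfy the RIP.

Our proof of necessity uses degree $14$. For a fixed degree $4\le d\le13$, Theorem~\ref{thm:main} shows that reach $R(d)$ suffices, but we have not determined whether a smaller reach does.

\end{document}
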